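# Short proofs for the lift and project indices of the matching, perfect matching and covering polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aguilera, Bianchi and Nasini determined or bounded the disjunctive, $N$ and $N_+$ indices of the matching, perfect matching and covering relaxations of the complete graph on $2s+1$ nodes. We give a short proof of all nine results. The three indices that they showed to exceed $s$, for $s\ge2$, are handled by one construction: add up the moment matrices of the optimal integer solutions and change a single entry by one. This gives the stronger lower bound $2s-1$, in particular for the $N_+$-index of the covering problem. The proof uses no eigenvalue tables, symmetrization or numerical base case.

*Keywords:* Matching; Covering; Lift and project; Semidefinite relaxations

## 1. Introduction

A lift and project procedure tightens a linear relaxation of a 0–1 problem in rounds, and its *index* is the number of rounds needed to reach the convex hull of the integer solutions. We consider the disjunctive (BCC) procedure of Balas, Ceria and Cornuéjols [3] and the $N$ and $N_+$ procedures of Lovász and Schrijver [9].

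Stephen and Tunçel [12] found the $N_+$-index of the matching relaxation of an odd clique. Aguilera, Bianchi and Nasini [1] then compared the three procedures on the matching, perfect matching and covering problems. Their main result is Table 1 below, with "$>s$" (for $s\geq2$) in place of "$\ge 2s-1$". Since $2s-1>s$ when $s\ge2$, it follows from the theorem we prove.

**Theorem 1.** *For the complete graph on $2s+1$ nodes, $s\ge1$, the indices of the three relaxations are as in Table 1.*

Table 1. Indices on the complete graph with $2s+1$ nodes

| | BCC | $N$ | $N_+$ |
|---|---|---|---|
| Matching | $s^2$ | $\ge 2s-1$ | $s$ |
| Perfect matching | $s^2$ | $s$ | $s$ |
| Covering | $s^2$ | $\ge 2s-1$ | $\ge 2s-1$ |

The main simplification concerns the three inequalities. For coverings, the proof in [1] needs a gluing lemma, the spectrum of a three-parameter family of matrices, a recursion on rational functions and a two-level certificate for $K_5$. Matchings need a separate construction there. We replace all of this by one counting argument (Lemma 7).

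For matchings, the bound $2s-1$ is already known. Mathieu and Sinclair [10] obtained it for the Sherali–Adams procedure, which is at least as strong as $N$ [8], through a detailed analysis of the lifted linear program. We have not found the bound $2s-1$ for coverings in the literature. Modifying a combination of 0–1 moment matrices by a rank one term is a device used for the Lasserre hierarchy by Kurpisz, Leppänen and Mastrolilli [6,7].

For the entries equal to $s$ we keep the uniform point of [12] and its certificate. Positive semidefiniteness is obtained in [1] from the spectrum of the line graph of $K_n$, and by Au, Lindzey and Tunçel [2], for hypergraphs, from association schemes. Here it follows from an identity $C^{\mathrm T}C=\lambda C$ forced by the degree equations. The same equations give the $N$-index for perfect matchings at once. The arguments for the disjunctive index and for the $N_+$ upper bound are known, and we include them with their sources.

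Section 2 describes the polytopes and Section 3 settles the disjunctive index. Section 4 recalls the $N$ and $N_+$ operators. Section 5 proves the entries equal to $s$, and Section 6 the three inequalities.

## 2. The three polytopes

Throughout, $(V,E)$ is the complete graph on $2s+1$ nodes, $s\ge1$, and an edge is a set of two nodes. We write $\delta(u)$ for the set of edges at $u$, $E(U)$ for the set of edges inside $U\subset V$, and $x(F)=\sum_{e\in F}x_e$.

The relaxations $\mathcal K_\le$, $\mathcal K_=$ and $\mathcal K_\ge$ consist of the points $x\in[0,1]^E$ that satisfy, for all $u\in V$,
$$x(\delta(u))\le1,\qquad x(\delta(u))=1,\qquad x(\delta(u))\ge1,$$
respectively. Their 0–1 points are the matchings, the perfect matchings (there are none) and the coverings of nodes by edges. If $\mathcal K$ is any of the three, its *integer hull* is the convex hull of its 0–1 points.

A matching has at most $s$ edges and a covering has at least $s+1$. Points of $\mathcal K_=$ have $x(E)=s+\frac12$. Hence:

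$(\ast)$ *Every point of $\mathcal K_=$ lies in all three relaxations and in none of the three integer hulls.*

We use two classical results.

* (Edmonds [4].) The integer hull of $\mathcal K_\le$ is the set of its points with $x(E(U))\le r$ for all $U\subset V$ with $|U|=2r+1$.
* (Total unimodularity [11, Chapter 19].) For a bipartite graph, a polytope defined by $0\le x\le1$ and by integer upper or lower bounds on the sums $x(\delta(u))$ has integer vertices.

## 3. The disjunctive index

For $F\subset E$ let
$$P_F(\mathcal K)=\operatorname{conv}\{x\in\mathcal K: x_e\in\{0,1\}\text{ for all }e\in F\}.$$
The *disjunctive index* of $\mathcal K$ is the least $|F|$ for which $P_F(\mathcal K)$ is the integer hull. In the next proof, the upper bound follows Goemans and Tunçel [5, Section 3.1] and the lower bound follows [1].

**Theorem 2.** *Each of the three relaxations has disjunctive index $s^2$.*

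**Proof.** We have $|E|=s^2+s(s+1)$, and the largest bipartite subgraph has $s(s+1)$ edges. Choose $F$ with $|F|=s^2$ and $(V,E\setminus F)$ bipartite. Fixing the variables in $F$ at 0–1 values leaves a polytope with integer vertices, by total unimodularity. So $P_F(\mathcal K)$ is the integer hull.

If $|F|<s^2$, then $E\setminus F$ contains an odd cycle. Put $\frac12$ on this cycle, $1$ on a perfect matching of the remaining nodes, and $0$ elsewhere. This point lies in $\mathcal K_=$ and is integral on $F$. By $(\ast)$, it lies in $P_F(\mathcal K)$ but not in the integer hull. □

## 4. The $N$ and $N_+$ operators

From now on we work with cones. We add a coordinate $x_0$ and multiply the right-hand sides of all constraints by $x_0$, keeping the same names. The integer hull becomes the cone generated by the vectors $v_S=(1,\chi^S)$, where $\chi^S$ is the characteristic vector of a feasible set $S$. For $\mathcal K_=$ this cone is $\{0\}$.

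Matrices are indexed by $\{0\}\cup E$. We write $Y_i$ for the $i$th *column* of $Y$ and $\mathbf e_i$ for the $i$th unit vector. For a convex cone $\mathcal K$, the convex cone $N(\mathcal K)$ consists of the columns $Y_0$ of the symmetric matrices $Y$ with
$$\operatorname{diag}(Y)=Y_0,\qquad Y_e\in\mathcal K\quad\text{and}\quad Y_0-Y_e\in\mathcal K\quad\text{for all }e\in E .$$
For $N_+(\mathcal K)$, the matrix must also be positive semidefinite (psd). For $T\in\{N,N_+\}$, the *$T$-index* is the least $r$ such that the iterate $T^r(\mathcal K)$ is the integer hull, where $T^0(\mathcal K)=\mathcal K$.

It is immediate that both operators are monotone and that $N_+(\mathcal K)\subset N(\mathcal K)\subset\mathcal K$. Taking $Y=v_Sv_S^{\mathrm T}$ shows that every iterate contains the integer hull.

If $Y$ is symmetric and its columns lie in $\mathcal K_=$, then its rows satisfy the degree equations too. That is,
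$$Y_0=\sum_{e\in\delta(u)}Y_e\qquad\text{for all }u\in V.\tag{1}$$

## 5. The indices equal to $s$

We begin with the upper bounds. The last step of the following proof is the argument of Lovász and Schrijver [9, Lemma 1.5].

**Lemma 3.** *If $U\subset V$ and $|U|=2r+1$, then $x(E(U))\le rx_0$ holds on $N^r(\mathcal K_=)$ and on $N_+^r(\mathcal K_\le)$.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$ and write the inequality as $h^{\mathrm T}x\ge0$, where $h=r\mathbf e_0-\sum_{e\in E(U)}\mathbf e_e$. Let $Y$ certify that $x=Y_0$ lies in one of the two cones.

We claim that $h^{\mathrm T}Y_e\ge0$ for every edge $e$ meeting $U$. The column $y=Y_e$ lies in the previous iterate and has $y_e=y_0$, so it vanishes on the edges adjacent to $e$. If $e\subset U$, induction gives
$$y(E(U))=y_0+y(E(U\setminus e))\le ry_0.$$
Otherwise $y(E(U))=y(E(U\setminus e))\le ry_0$, by adding the degree constraints at the $2r$ nodes of $U\setminus e$. This proves the claim.

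For $N^r(\mathcal K_=)$, apply (1) at any node of $U$ to get $h^{\mathrm T}x\ge0$. For $N_+^r(\mathcal K_\le)$,
$$0\le h^{\mathrm T}Yh=r\,h^{\mathrm T}x-\sum_{e\in E(U)}h^{\mathrm T}Y_e\le r\,h^{\mathrm T}x.\qquad\square$$

For the lower bounds, let $M$ be a matching with $|M|\le s-1$. It misses a set $W$ of $2t+1$ nodes, where $t=s-|M|$. Define $p^M\in\mathcal K_=$ to be $1$ at the coordinate $0$ and on $M$, $1/(2t)$ on $E(W)$, and $0$ elsewhere.

**Lemma 4.** *If $r\ge0$ and $|M|+r\le s-1$, then $p^M\in N_+^r(\mathcal K_=)$.*

**Proof.** We use induction on $r$, the case $r=0$ being clear. Let $r\ge1$, so that $t\ge2$. Put $p=p^M$, $a=1/(2t)$ and $c=a/(2t-2)$. Define $Y$ by its columns:
$$Y_e=a\,p^{M\cup\{e\}}\quad\text{for }e\in E(W),\qquad Y_i=p_i\,p\quad\text{for every other index }i.$$
Then $\operatorname{diag}(Y)=Y_0=p$, and by induction all columns lie in $N_+^{r-1}(\mathcal K_=)$.

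The matrix $C=Y-pp^{\mathrm T}$ vanishes outside $E(W)\times E(W)$. On that block its $(e,f)$ entry is $a-a^2$, $-a^2$ or $c-a^2$, according as $e$ and $f$ are equal, adjacent or disjoint. So $C$ and $Y$ are symmetric. By (1), each $Y_0-Y_e$ is a sum of columns of $Y$, and hence lies in $N_+^{r-1}(\mathcal K_=)$.

It remains to show that $Y$ is psd. For $w\in W$, let $d_w$ be the characteristic vector of $\delta(w)\cap E(W)$. The columns of $C$ satisfy the degree equations and are supported on $E(W)$, so $C^{\mathrm T}d_w=0$. The entries listed above say that, for $e=\{u,v\}\in E(W)$,
$$C_e=(a+c)\,\mathbf e_e-c\,(d_u+d_v)+\frac{c-a^2}{2}\sum_{w\in W}d_w .$$
Multiplying by $C^{\mathrm T}$ gives $C^{\mathrm T}C=(a+c)\,C$. Thus $C$ is psd, and so is $Y=C+pp^{\mathrm T}$. □

**Theorem 5.** *The $N_+$-index of $\mathcal K_\le$ and the $N$- and $N_+$-indices of $\mathcal K_=$ are equal to $s$.*

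**Proof.** By Lemma 4, $p^\emptyset\in N_+^{s-1}(\mathcal K_=)$. By monotonicity and $(\ast)$, the three indices are at least $s$.

By Lemma 3 and Edmonds' theorem, $N_+^s(\mathcal K_\le)$ is the integer hull. For $x\in N^s(\mathcal K_=)$, Lemma 3 with $U=V$ gives $(s+\frac12)x_0=x(E)\le sx_0$, so $x=0$. Hence $N_+^s(\mathcal K_=)=N^s(\mathcal K_=)=\{0\}$. □

## 6. The indices greater than $s$

We treat two cases together:

| Problem | $\mathcal K$ | $T$ | $\mathcal S$ | $\sigma$ |
|---|---|---|---|---|
| Matching | $\mathcal K_\le$ | $N$ | matchings with $s$ edges | $-1$ |
| Covering | $\mathcal K_\ge$ | $N_+$ | coverings with $s+1$ edges | $+1$ |

For $F\subset E$, let $\mathcal S_F$ be the family of members of $\mathcal S$ disjoint from $F$, and put
$$z^F=\sigma\,\mathbf e_0+\sum_{S\in\mathcal S_F}v_S .$$
In words, we add up the optimal solutions that avoid $F$, and count the empty set with weight $\sigma$.

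**Lemma 6.** *If $|F|\le2s-2$, then $z^F\in\mathcal K$.*

**Proof.** For every node $w$, the set $V\setminus\{w\}$ has a perfect matching $M_w$ avoiding $F$. Indeed, a uniformly random perfect matching of these $2s$ nodes contains on average at most $|F|/(2s-1)<1$ edges of $F$.

Write $z=z^F$ and fix $u\in V$. In the matching case,
$$z_0-z(\delta(u))=\#\{S\in\mathcal S_F: S\text{ misses }u\}-1\ge0,$$
because $M_u$ is counted. In the covering case,
$$z(\delta(u))-z_0=\sum_{S\in\mathcal S_F}\bigl(|S\cap\delta(u)|-1\bigr)-1\ge0 .$$
To see this, choose an edge $e=\{u,w\}\notin F$, which exists since $u$ has degree $2s$. Then $M_w\cup\{e\}$ belongs to $\mathcal S_F$ and covers $u$ twice, and no term of the sum is negative.

Finally, $z_e\ge0$ for every edge $e$. The bound $z_e\le z_0$ is clear for coverings, and follows from the degree constraints for matchings. □

**Lemma 7.** *If $r\ge0$ and $|F|+r\le2s-2$, then $z^F\in T^r(\mathcal K)$.*

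**Proof.** The case $r=0$ is Lemma 6. For $r\ge1$, take the symmetric matrix
$$Y=\sigma\,\mathbf e_0\mathbf e_0^{\mathrm T}+\sum_{S\in\mathcal S_F}v_Sv_S^{\mathrm T}.$$
It satisfies $\operatorname{diag}(Y)=Y_0=z^F$, and it is psd when $\sigma=+1$. For every edge $e$,
$$Y_e=\sum_{S\in\mathcal S_F,\ e\in S}v_S\qquad\text{and}\qquad Y_0-Y_e=z^{F\cup\{e\}}.$$
The first vector lies in the integer hull, and therefore in $T^{r-1}(\mathcal K)$. The second lies in $T^{r-1}(\mathcal K)$ by induction on $r$. □

**Theorem 8.** *The $N$-index of $\mathcal K_\le$ and the $N$- and $N_+$-indices of $\mathcal K_\ge$ are at least $2s-1$.*

**Proof.** By Lemma 7, $z=z^\emptyset$ lies in $T^{2s-2}(\mathcal K)$, and $z_0=|\mathcal S|+\sigma$. For matchings,
$$z(E)=s\,|\mathcal S|>s\,z_0,$$
and for coverings,
$$z(E)=(s+1)\,|\mathcal S|<(s+1)\,z_0.$$
In both cases $z$ is outside the integer hull. Since $N_+^r(\mathcal K_\ge)\subset N^r(\mathcal K_\ge)$, the covering bound also holds for $N$. □

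Theorems 2, 5 and 8 together prove Theorem 1. The exact values of the three indices in Theorem 8 are not determined here.

The sign $\sigma$ accounts for the different behavior of $N_+$ on the two problems. The construction violates the covering inequality by adding $\mathbf e_0\mathbf e_0^{\mathrm T}$, which preserves semidefiniteness. It violates the matching inequality by subtracting $\mathbf e_0\mathbf e_0^{\mathrm T}$, which $N$ permits and $N_+$ need not. For $s=2$ and $F=\emptyset$, the matching matrix is $14$ times the one in [1, Lemma 17].
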